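# A Short Convergence Proof for the Cauchy-Barzilai-Borwein Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cauchy-Barzilai-Borwein method takes two gradient steps with each Cauchy steplength. For a strictly convex quadratic with Hessian $Q$ and condition number $\kappa$, the theorem of Raydan and Svaiter states that the method converges Q-linearly in the norm $\|\cdot\|_{Q^{-1}}$ with factor $1-1/\kappa$. We prove this theorem by summing one elementary scalar inequality over the eigenvalues of $Q$. The proof gives the smaller factor $(1-1/\kappa)^2$, and an example shows that the exponent 2 cannot be increased in a bound valid for all such problems and all iterations. When each steplength is used $m$ times, the same argument gives the factor $(1-1/\kappa)^m$ per cycle in the norm $\|\cdot\|_{Q^{3-2m}}$.

**Key Words:** Cauchy-Barzilai-Borwein method, cyclic steepest descent, Q-linear convergence, convex quadratics.

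## 1 Introduction

Gradient methods that reuse an old Cauchy steplength are often much faster than steepest descent. They are also harder to analyze, because the objective function may increase. The purpose of this note is to show that, for the Cauchy-Barzilai-Borwein (CBB) method on strictly convex quadratics, the analysis takes only a few lines.

Delayed steplengths go back to Barzilai and Borwein [1]. On strictly convex quadratics, their method was proved convergent by Raydan [8] and R-linearly convergent by Dai and Liao [3]. Li and Sun [6] obtained the R-linear rate $1-1/\kappa$, where $\kappa$ is the condition number of the Hessian $Q$, and Yang and Yuan [10] recently determined the sharp worst-case asymptotic rate. Friedlander et al. [4] proved convergence for a wide family of delays, which includes the cyclic reuse of a Cauchy steplength. For cyclic reuse, see also Dai [2] and the recent asymptotic results of Gu [5] and of Li and Wang [7].

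The closest work to ours is that of Raydan and Svaiter [9], who introduced the CBB method and found a norm, $\|\cdot\|_{Q^{-1}}$, in which the error contracts at every iteration. Their Theorem 4.1 states Q-linear convergence in this norm with factor $1-1/\kappa$. Their proof, the only one we know, expands the new error in five moments of the old one, minimizes an auxiliary quadratic, and compares ratios of moments. Its final estimate gives the factor $1-1/\kappa$ for the *square* of the norm.

We obtain the factor $(1-1/\kappa)^2$ for the norm itself, which implies the theorem under either reading. The choice of norm, and the use of the Cauchy steplength to cancel one term, are due to [9]. The new step is to compare the Cauchy steplength with $1/\lambda_{\max}$, the reciprocal of the largest eigenvalue of $Q$. A single scalar inequality then replaces the computation with moments.

Section 2 fixes the notation and proves that inequality. Section 3 contains the convergence proof. In Section 4 we allow any number of steps per cycle, and in Section 5 we test the bound on an example.

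## 2 The Cauchy steplength

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12 x^TQx-b^Tx, \tag{1}$$

with $Q$ symmetric positive definite and solution $x^*=Q^{-1}b$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $Q$, let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme ones, and set

$$\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad q=1-\frac1\kappa=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}}.$$

For an integer $p$ we write $\|z\|_{Q^p}^2=z^TQ^pz$.

At an iterate $x_k$, the error is $e_k=x_k-x^*$ and the gradient is $g_k=Qe_k$. If $g_k=0$, then $x_k=x^*$ and the methods below stop. Otherwise the Cauchy steplength is

$$t_k=\frac{g_k^Tg_k}{g_k^TQg_k}.$$

Let $\xi_1,\dots,\xi_n$ be the coordinates of $e_k$ in an orthonormal basis of eigenvectors of $Q$. The coordinates of $g_k$ are then $\lambda_i\xi_i$, and the definition of $t_k$ gives at once

$$t_k\ge \frac1{\lambda_{\max}},\qquad \sum_i\lambda_i^2\xi_i^2\,(1-t_k\lambda_i)=g_k^Tg_k-t_k\,g_k^TQg_k=0. \tag{2}$$

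Besides (2), we need only the following form of a familiar monotonicity inequality for powers.

**Lemma 2.1** *If $u,v\ge0$, then $(u-v)^4\le u^4-(u-v)v^3$.*

**Proof.** Since $(u-v)^2\le u^2+uv+v^2$ and $(u-v)u^3\le u^4$,

$$(u-v)^4\le(u-v)(u^3-v^3)\le u^4-(u-v)v^3. \qquad\square \tag{3}$$

## 3 The Cauchy-Barzilai-Borwein method

Starting from any $x_0\in\mathbb R^n$, the CBB method computes

$$y_k=x_k-t_k\nabla f(x_k),\qquad x_{k+1}=y_k-t_k\nabla f(y_k).$$

Each of the two steps multiplies the error by $I-t_kQ$, so

$$e_{k+1}=(I-t_kQ)^2e_k. \tag{4}$$

**Theorem 3.1** *For problem (1) and any starting point, every CBB iteration satisfies*

$$\|x_{k+1}-x^*\|_{Q^{-1}}\le q^2\,\|x_k-x^*\|_{Q^{-1}}.$$

*In particular, since $q^2\le q<1$, the method converges Q-linearly in the norm $\|\cdot\|_{Q^{-1}}$ with factor $(\lambda_{\max}-\lambda_{\min})/\lambda_{\max}$.*

**Proof.** Put $w_i=\xi_i^2/\lambda_i$, so that $\sum_i w_i=\|e_k\|_{Q^{-1}}^2$. Split $1-t_k\lambda_i=u_i-v_i$, where

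$$u_i=1-\frac{\lambda_i}{\lambda_{\max}}\in[0,q],\qquad v_i=\Big(t_k-\frac1{\lambda_{\max}}\Big)\lambda_i\ge0. \tag{5}$$

By (4) and Lemma 2.1,

$$\|e_{k+1}\|_{Q^{-1}}^2=\sum_i w_i(u_i-v_i)^4\le\sum_i w_iu_i^4-\sum_i w_i(u_i-v_i)v_i^3.$$

The last sum is $(t_k-1/\lambda_{\max})^3$ times the sum in (2), so it vanishes. What remains is $\sum_i w_iu_i^4\le q^4\|e_k\|_{Q^{-1}}^2$. $\square$

The proof has a simple interpretation. Since $\sum_i w_iu_i^4=\|(I-Q/\lambda_{\max})^2e_k\|_{Q^{-1}}^2$, one CBB iteration is never worse, in this norm, than two gradient steps of length $1/\lambda_{\max}$ from the same point. The role of the norm is also visible: it makes $w_i\lambda_i^3$ equal to the square of the $i$-th gradient coordinate, so that (2) applies.

The estimate proved in [9] corresponds to the splitting $u_i=1$, $v_i=t_k\lambda_i$. With that choice, (2) and the first inequality in (3) give

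$$\|e_{k+1}\|_{Q^{-1}}^2\le\sum_i w_i(1-t_k\lambda_i)\le q\,\|e_k\|_{Q^{-1}}^2.$$

The splitting (5) improves this $q$ to $q^4$.

## 4 The cyclic Cauchy method

Now fix an integer $m\ge1$ and use each Cauchy steplength for $m$ consecutive gradient steps. If $x_k$ denotes the iterate after $k$ full cycles, then

$$e_{k+1}=(I-t_kQ)^me_k. \tag{6}$$

The CBB method is the case $m=2$. The preceding proof carries over with a change of exponents.

**Theorem 4.1** *For problem (1), any $m\ge1$ and any starting point, every cycle (6) satisfies*

$$\|x_{k+1}-x^*\|_{Q^{3-2m}}\le q^m\,\|x_k-x^*\|_{Q^{3-2m}}.$$

**Proof.** For $u,v\ge0$ we have

$$(u-v)^{2m-2}\le\max\{u,v\}^{2m-2}\le\sum_{j=0}^{2m-2}u^jv^{2m-2-j},$$

where zeroth powers equal 1. Multiplying by $(u-v)^2$ yields

$$(u-v)^{2m}\le(u-v)(u^{2m-1}-v^{2m-1})\le u^{2m}-(u-v)v^{2m-1}.$$

Take $u_i,v_i$ from (5) and put $w_i=\lambda_i^{3-2m}\xi_i^2$. Then

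$$\|e_{k+1}\|_{Q^{3-2m}}^2=\sum_i w_i(u_i-v_i)^{2m}\le\sum_i w_iu_i^{2m}-\sum_i w_i(u_i-v_i)v_i^{2m-1}.$$

The last sum is $(t_k-1/\lambda_{\max})^{2m-1}$ times the sum in (2), so it vanishes. Finally, $\sum_i w_iu_i^{2m}\le q^{2m}\|e_k\|_{Q^{3-2m}}^2$. $\square$

For $m=1$ this is weaker than the classical factor $(\kappa-1)/(\kappa+1)$ of steepest descent. Its interest lies in the cases $m\ge2$, where $f$ need not decrease.

## 5 An example

To see how much is lost in Theorem 3.1, take $\kappa>1$ and

$$Q=\operatorname{diag}(1,\kappa),\qquad b=0,\qquad x_0=(1,\kappa^{-1/2})^T.$$

Then $x^*=0$, $g_0=(1,\kappa^{1/2})^T$ and $\|x_0\|_{Q^{-1}}^2=1+\kappa^{-2}$. Moreover,

$$t_0=\frac{1+\kappa}{1+\kappa^2},\qquad 1-t_0=\frac{q}{1+\kappa^{-2}}.$$

The first coordinate of the CBB iterate $x_1$ is $(1-t_0)^2$, and this is a lower bound for $\|x_1\|_{Q^{-1}}$. Therefore

$$\frac{q^2}{(1+\kappa^{-2})^{5/2}}\le\frac{\|x_1-x^*\|_{Q^{-1}}}{\|x_0-x^*\|_{Q^{-1}}}\le q^2.$$

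For $\kappa=100$, for instance, the ratio lies between $0.9798$ and $0.9801$.

As $\kappa\to\infty$, the lower bound is $1-2/\kappa+O(\kappa^{-2})$, whereas $q^p=1-p/\kappa+O(\kappa^{-2})$. Hence $q^2$ cannot be replaced in Theorem 3.1 by $q^p$ for any fixed $p>2$. This concerns the worst single iteration, and not the asymptotic rate along a trajectory.
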